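# Approximate Polyhedral Range Searching in Higher Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chazelle, Liu and Magen showed that $n$ points in the unit ball of $\mathbb{R}^d$ can be stored in $dn^{O(\varepsilon^{-2})}$ space so that approximate halfspace range queries are answered quickly. We show that the same storage suffices for every range formed from halfspaces by unions and intersections, whatever their number $m$. A point may be misclassified only if shifting the halfspaces by $\varepsilon$ can change its status; the count has no other error. Counting takes $m^{O(\varepsilon^{-4})}\tilde O(d^2/\varepsilon^2)$ time, is deterministic, and is correct on all queries. The earlier structure was limited to a constant number of halfspaces. For fixed $\varepsilon$, our randomized preprocessing takes polynomial time if the counting time is amortized. For worst-case counting time, the exponent of the preprocessing time, though not of the storage, grows with $m$.

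## 1 Introduction

In range searching one stores a set $P$ of $n$ points in $\mathbb{R}^d$ in order to count or report those that fall in a query region. Even for halfspaces, the classical counting structures with polylogarithmic query time occupy about $n^d$ space [1]. Chazelle, Liu and Magen [6] removed the exponential dependence on $d$ by placing $P$ in the unit ball and tolerating errors within distance $\varepsilon$ of the query hyperplane. Their main theorem gives $dn^{O(\varepsilon^{-2})}$ storage and $\tilde O(d^2/\varepsilon^2)$ query time, each query being answered correctly with high probability.¹ The journal version lowers the time to $\tilde O(d/\varepsilon^2)$.

We ask how many more ranges this amount of storage can serve. A *polyhedral range* $K$ of *size* $m$ is given by a formula that combines $m$ halfspaces $a_j\cdot y\le b_j$, with $\|a_j\|=1$, by unions and intersections. Repeated halfspaces are counted with multiplicity. Replace each halfspace by the function $a_j\cdot y-b_j$, each intersection by a maximum, and each union by a minimum. This yields a function $\Phi_K$ with $K=\{\Phi_K\le 0\}$.

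The *fuzzy boundary* of $K$ is $\{|\Phi_K|\le\varepsilon\}$. It lies between the two ranges obtained by moving all the halfspaces inward, or outward, by $\varepsilon$. For $m=1$ it is the slab of [6]. An approximate query must report, or give the exact size of, a subset of $P$ that agrees with $P\cap K$ outside the fuzzy boundary.

It is remarked in [6] that the bounds persist for intersections of a constant number of halfspaces. The natural implementation indexes a table by $m$ sketches at once, and takes $dn^{O(m\varepsilon^{-2})}$ space. Some such growth is unavoidable if answer sets are tabulated: from the $n$ coordinate vectors of $\mathbb{R}^n$, a polytope with $m$ facets can remove any $m$ points while keeping its fuzzy boundary empty. Nevertheless, $m$ can be taken out of the storage bound altogether.

**Theorem 1** *Let $P$ be a set of $n\ge2$ points in the unit ball of $\mathbb{R}^d$, and let $0<\varepsilon<1/2$. There is a data structure of size $dn^{O(\varepsilon^{-2})}$ that, for a polyhedral range of any size $m$, answers*

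- *an approximate counting query in time $m^{O(\varepsilon^{-4})}\,\tilde O(d^2/\varepsilon^2)$;*
- *an approximate reporting query in time $(m/\varepsilon)^{O(\varepsilon^{-2})}\,\tilde O(d^2+kd)$, where $k$ is the number of points reported.*

*The implied constants are absolute. The query algorithms are deterministic and answer every query correctly.*

For $m=1$ the counting bound is that of the main theorem of [6]. For fixed $\varepsilon$, a single structure of polynomial size now handles all polyhedral ranges, convex or not, in time polynomial in $m$, $d$ and $\log n$. If each query may fail with small probability, as in [6], the dependence on $d$ becomes linear (Section 3.3).

We do not lower the exponent $\varepsilon^{-2}$ for a single halfspace. For the related nearest neighbor problem, that exponent is necessary when the number of memory probes is constant [2]. Also, our reporting bound pays a factor for each reported point, which the halfspace structure does not.

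Theorem 1 makes no claim about preprocessing, and we do not know how to build its counting tables in polynomial time. They can, however, be filled in as the queries arrive.

**Theorem 2** *In the setting of Theorem 1, randomized preprocessing in expected time $dn^{O(\varepsilon^{-2})}$ yields, with high probability, a structure that answers all queries correctly within the same bounds, except for extra work during counting queries. The extra work totals $dn^{O(\varepsilon^{-2})}$ over any sequence of queries. For any $m_0$, a further $dn^{O(m_0\varepsilon^{-2})}$ preprocessing time eliminates it for all ranges of size at most $m_0$.*

The difficulty in counting is that the answer must be exact whenever the fuzzy boundary is empty, however the halfspaces overlap. We write the range as a short signed sum of stored sets. A stored set may be complicated and unrelated to the query, but its *address* is little more than an average of $O(\varepsilon^{-2})$ points of $P$. When two sets have the same address, their difference is covered by smaller balls than they are, apart from points near some boundaries. After $O(\varepsilon^{-2})$ rounds of subtraction only such points remain. We estimate their contribution by sampling, and hide the sampling error in the fuzzy boundary of the query.

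In fixed dimension, approximate range searching was studied by Arya and Mount [5] and, with an absolute error like ours, by da Fonseca and Mount [7]. Their bounds are exponential in $d$. The later work in high dimension that we know of treats one halfspace or ball at a time. Kalavas and Psarros [12] count in balls with near-linear storage, in time that is sublinear when the number of fuzzy points is. Woodruff and Zhou [20] describe a version of [6] that withstands $Q$ adaptive queries at the price of a factor of about $\sqrt Q$ in storage. Short inclusion–exclusion formulas were studied by Goaoc et al. [9]; their terms are intersections of the given sets, which here arrive only with the query.

Several of our tools are borrowed. The halfspace tables come from [6, 13, 14]. Lemmas 4 and 5 are the perceptron argument [19] and a constructive form of Maurey's approximate Carathéodory theorem (see [17]). Passing to smaller balls while setting aside a well-spread remainder follows Andoni and Razenshteyn [3]. The sampling is in the style of [4, 10]. The induction in Section 3.1 is modeled on induction over Cantor–Bendixson or Morley rank [18], and learning a table from expensive queries is in the spirit of Larsen and Williams [15].

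¹ Here $\tilde O$ hides a fixed power of $\log(nd/\varepsilon)$. We use the real RAM model.

## 2 Approximate Polyhedral Range Reporting

Put $\eta=\varepsilon/20$ and $h=\lfloor\eta^{-2}\rfloor+1$. We assume that $d\le n$ and $m\le n$, since otherwise scanning $P$ takes $O(mdn)=O(m^2d^2)$ time. Our storage budget is then $n^{O(h)}$, and we can afford a separate structure for each $m$. From now on we allow normals of length at most 1.

Changing every argument of a max–min formula by at most $\delta$ changes its value by at most $\delta$. In particular,
$$|\Phi_K(y)-\Phi_K(z)|\le\max_j|a_j\cdot(y-z)|. \tag{1}$$

### 2.1 The Case of One Halfspace

We need the known halfspace structure in a form that is correct for all queries at once.

**Lemma 3** *With $n^{O(h)}$ storage, given any unit vector $v$ and real $b$, we can find deterministically in $\tilde O(d^2/\varepsilon^2)$ time (i) a point $p\in P$ with $v\cdot p\le\min_{p'\in P}v\cdot p'+\eta$, and (ii) an approximate count for the halfspace $v\cdot y\le b$.*

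*Proof.* Round $v$ to a grid of side $\eta/(4\sqrt d)$ and normalize. The result $w$ is within $\eta/4$ of $v$ and takes $\eta^{-O(d)}$ possible values.

Choose $O(h\log n)$ random hyperplanes through the origin. Each separates $w$ from a point $p\ne0$ with probability $\theta/\pi$, where $\theta$ is the angle between the two. Estimate $w\cdot p$ by $\|p\|\cos(\pi\gamma)$, where $\gamma$ is the fraction of the hyperplanes that separate them. By Hoeffding's inequality, with probability at least $9/10$ all $n$ estimates are accurate to within $\eta/4$. They depend on $w$ only through its sign vector. For each of the $n^{O(h)}$ sign vectors we tabulate $P$, sorted by estimate.

Build $O(d\log(n/\eta))$ independent tables. By Chernoff's bound and a union bound, with high probability a majority of them are accurate for each possible $w$. Fix such tables. An accurate table estimates every $v\cdot p$ to within $\eta/2$. For (i), take the best of the first points of the lists. For (ii), count in each list the estimates that are at most $b$, and return the median count. ∎

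Part (ii) settles counting for $m=1$. We refer to a use of part (i) as a *probe*. Probes allow us to round the query.

**Lemma 4** *There is a set $D=-D$ of $n^{O(h)}$ vectors in the unit ball such that, given $a$ with $\|a\|\le1$, we can find with $O(h)$ probes a vector $u\in D$ satisfying $|(a-u)\cdot p|\le3\eta$ for all $p\in P$.*

*Proof.* Start with $u=0$. Unless $u=a$, probe in the two directions $\pm(a-u)$. Suppose that a returned point $p$ has $|(a-u)\cdot p|>\eta$. Add $\pm\eta p$ to $u$, with the sign of $(a-u)\cdot p$, project onto the unit ball, and repeat. Each such move lowers $\|a-u\|^2$ by at least $\eta^2$, so there are fewer than $h$ moves.

When neither returned point qualifies, the desired inequality holds because $\|a-u\|\le2$. Let $D$ consist of all vectors reachable from $0$ in fewer than $h$ moves, with arbitrary points and signs. ∎

Given a query, first truncate its offsets $b_j$ to $[-2,2]$. Within the unit ball this affects neither the range nor its fuzzy boundary. Then round the offsets to multiples of $\eta$, and the normals to $D$. On $P$, this changes $\Phi_K$ by at most $4\eta$.

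It therefore suffices to handle the resulting *rounded* ranges, erring only on points with $|\Phi_K|\le16\eta$. There are $n^{O(mh)}$ rounded ranges of size $m$. All ranges below are rounded.

### 2.2 Balls and Anchors

A *ball of level $\ell$* with center $c$ is the set $\{y:\|y-c\|^2\le1-\ell\eta^2\}$. The unit ball has level 0, and balls of level $h$ are empty. For $\|u\|\le1$, the *child* of the ball in direction $u$ is the ball of level $\ell+1$ centered at $c+\eta u$. Expanding $\|p-c-\eta u\|^2$ shows that the child contains every point $p$ of the ball with $u\cdot(p-c)\ge\eta$.

An *anchor* is an average of $q=\lceil9\eta^{-2}\rceil$ points of $P$, repetitions allowed. We name anchors by their $q$-tuples, so there are $N=n^q=n^{O(h)}$ of them.

**Lemma 5** *Given $c\in\mathbb{R}^d$, we can find with $O(h)$ probes either an anchor $x$ with $\|x-c\|\le3\eta$, or a unit vector $u$ with $u\cdot(p-c)\ge\eta$ for all $p\in P$.*

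*Proof.* If $\|c\|>2$, return $u=-c/\|c\|$. Otherwise set $v_0=0$. Given $v_i\neq0$, probe in direction $u=v_i/\|v_i\|$ to obtain $p_{i+1}$, and return $u$ if $u\cdot(p_{i+1}-c)\ge2\eta$. If $v_i=0$, let $p_{i+1}$ be the first point of $P$. Unless we have returned, set $v_{i+1}=v_i+p_{i+1}-c$. Then
$$\|v_{i+1}\|^2\le\|v_i\|^2+4\eta\|v_i\|+9\le(\|v_i\|+2\eta)^2+9 .$$
By induction, $\|v_i\|\le2\eta i+3\sqrt i$. The average of $p_1,\dots,p_q$ is thus at distance $\|v_q\|/q\le3\eta$ from $c$. ∎

Apply this deterministic procedure to the center of a ball. If it returns a vector, the ball is *unanchored*, and a single child contains all of its points from $P$. Otherwise the ball is *anchored at $x$*. In that case, for every point $p$ of the ball and every $\|u\|\le1$,
$$u\cdot(p-x)\ge4\eta\quad\Longrightarrow\quad p\text{ lies in the child in direction }u. \tag{2}$$
For a range $K$, call the children in the $2m$ directions $\pm a_j$ the *$K$-children* of the ball. By (1) and (2),
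$$|\Phi_K(p)-\Phi_K(x)|\ge4\eta\quad\Longrightarrow\quad p\text{ lies in a }K\text{-child}. \tag{3}$$

### 2.3 The General Case

Around each anchor we divide the points into two kinds. Some form small groups, each of which has a member that resembles the anchor, whatever the query. The others can be passed on to a few children.

**Lemma 6** *Let $Q\subseteq P$, let $x$ be an anchor, and put $s=\lceil(256m/\eta)^2\rceil$. There are disjoint groups $W_1,W_2,\ldots\subseteq Q$ and a set $U\subseteq D$, each of size at most $s$, such that:*

*(a) for any $a_1,\dots,a_m\in D$, every group contains a point $p$ with $|a_j\cdot(p-x)|\le5\eta$ for all $j$;*

*(b) every $p\in Q$ outside the groups satisfies $u\cdot(p-x)\ge4\eta$ for some $u\in U$.*

*Proof.* Let $\rho$ be the function that equals 0 up to $4\eta$, equals 1 from $5\eta$ on, and is linear in between. It is $(1/\eta)$-Lipschitz and vanishes at 0. Let $z_1,\dots,z_s$ be independent, identically distributed vectors of norm at most 2, and let $\xi_1,\dots,\xi_s$ be random signs. Symmetrization and the contraction inequality [16, Lemma 6.3 and Theorem 4.12] give
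$$\mathbf E\sup_{\|y\|\le2}\Big|\frac1s\sum_i\rho(y\cdot z_i)-\mathbf E\,\rho(y\cdot z_1)\Big|\le\frac4{\eta s}\,\mathbf E\sup_{\|y\|\le2}\Big|\sum_i\xi_i\,y\cdot z_i\Big|\le\frac{16}{\eta\sqrt s}\le\frac1{16m}.$$
So, with probability at least $1/2$, all these sample means are off by less than $1/(8m)$.

Let $Q'$ be the set of points not yet in a group. If it is empty, take $U=\emptyset$. Otherwise consider the zero-sum game with payoff $\rho(u\cdot(p-x))$, for $u\in D$ and $p\in Q'$. By the minimax theorem, at least one of two cases occurs.

- Some distribution on $D$ has expected payoff at least $1/(8m)$ against every $p\in Q'$. A suitable sample $U$ of $s$ vectors then has positive mean payoff against every $p\in Q'$. This is (b), and we stop.
- Some distribution on $Q'$ has expected payoff at most $1/(4m)$ against every $u\in D$. A suitable sample of $s$ points then has mean payoff less than $1/(2m)$ against every $u\in D$. For any $2m$ vectors $\pm a_j$, some sample point therefore has total payoff less than 1, and this point satisfies (a). We make the sampled points a new group and continue. ∎

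We store the groups and the set $U$ for every anchor, which takes $n^{O(h)}$ space.

Given a range $K$ of size $m$, let $\Psi$ be either $\Phi_K$ or $|\Phi_K|-4\eta$. (The second choice is needed for counting.) To find the points of $Q$ with $\Psi\le0$, we start at the unit ball and treat each ball of level less than $h$ as follows.

- If it is unanchored, visit the child supplied by Lemma 5.
- If it is anchored at $x$ and $\Psi(x)>4\eta$, visit its $K$-children.
- If it is anchored at $x$ and $\Psi(x)\le4\eta$, scan the groups of $x$ and list each point with $\Psi\le9\eta$ that has not been listed before. Then visit the children in the directions of $U$.

**Lemma 7** *The search lists every point of $Q$ with $\Psi\le0$, and only points with $\Psi\le9\eta$. As long as at most $k$ points have been listed, the time spent is $(m/\varepsilon)^{O(h)}\tilde O(d^2+kd)$.*

*Proof.* Note that $|\Psi(p)-\Psi(x)|\le|\Phi_K(p)-\Phi_K(x)|$. Let $p\in Q$ lie in a visited ball and have $\Psi(p)\le0$. Then $p$ is listed or lies in a visited child. This is clear in the first case, follows from (3) in the second, and follows from (b) and (2) in the third. Since balls of level $h$ are empty, $p$ is eventually listed.

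At most $2s^h$ balls are visited. In the third case, (a) and (1) show that each group contains a point with $\Psi\le9\eta$. The groups are disjoint, so at any one ball we touch at most $k+1$ of them. A ball thus costs $O(h)$ probes and $\tilde O((k+1)smd)$ further time. ∎

Taking $Q=P$ and $\Psi=\Phi_K$ proves the reporting part of Theorem 1.

## 3 Approximate Polyhedral Range Counting

Fix $m\ge2$, and put
$$\lambda=2m,\qquad T=\lambda^{h^2+h}=m^{O(\varepsilon^{-4})}.$$
We aim for query time $T^{O(1)}\tilde O(d^2)$, so we may assume that $T\le n$. The *margin* of a range $K$ is
$$Z(K)=\{p\in P:|\Phi_K(p)|\le4\eta\}.$$
We first account exactly for all points outside a few margins, and then deal with the margins.

### 3.1 A Signed Decomposition

Let $\mathcal C$ be any family of ranges of size $m$. A *literal* is a member of $\mathcal C$ or the complement of one. Consider a list of literals with intersection $V$. A point of $P\cap V$ is *safe* if it lies in the margin of none of the ranges in the list.

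A *term of level $\ell$* is such a list, together with at most $\lambda^\ell$ balls of level $\ell$ that cover its safe points. We use the same letter for a term and for its intersection. Appending literals to a term, and keeping its balls, gives another term of the same level.

A ball of the term $V$ is *live* if it is anchored at a point of $V$. We then call its anchor a *live anchor* of $V$.

**Lemma 8** *A term of level $\ell$ with no live ball becomes a term of level $\ell+1$ when each ball is replaced by at most $\lambda$ suitable children.*

*Proof.* An unanchored ball needs one child. Suppose that a ball is anchored at $x\notin V$. Some literal, coming from a range $K'$, excludes $x$. A safe point $p$ satisfies that literal, so exactly one of $p$ and $x$ lies in $K'$. Since $|\Phi_{K'}(p)|>4\eta$, we get $|\Phi_{K'}(p)-\Phi_{K'}(x)|>4\eta$. By (3), the $K'$-children cover all the safe points in the ball. ∎

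We call this operation *promotion*. It is important that each ball uses only one literal, however long the list is.

Two anchors are *equivalent* if no member of $\mathcal C$ contains exactly one of them. A term of level $\ell$ is *pure of class $\alpha$* if it has at most $2\lambda^\ell$ literals, it has a live ball, and all of its live anchors belong to the equivalence class $\alpha$. Such a term contains the whole of $\alpha$, because each of its literals does.

The *table* for $\mathcal C$ holds:

- the class of each anchor;
- for each pair of inequivalent anchors, a *separator*, that is, a member of $\mathcal C$ containing exactly one of them;
- for each level $\ell<h$ and class $\alpha$ for which a pure term exists, one such term $G_{\ell,\alpha}$, together with the number $|P\cap G_{\ell,\alpha}|$.

There are at most $N^2$ separators and $hN$ terms, each occupying $O(\lambda^hmd)$ space. The table thus has size $n^{O(h)}$, no matter how large $\mathcal C$ is.

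**Lemma 9** *Given $K\in\mathcal C$, we can find in $T^{O(1)}\tilde O(d^2)$ time stored terms $G_1,\dots,G_r$, with $r<T$, and signs $\sigma_j=\pm1$ such that*
$$f=\mathbf 1_K-\sum_{j=1}^r\sigma_j\mathbf 1_{G_j}$$
*vanishes on $P$ outside the margins of at most $T$ ranges. These ranges are found as well, and each of them is $K$ or occurs in the table.*

*Proof.* We describe how to expand a term $V$ of level $\ell$ that has at most $\lambda^\ell$ literals. The first call is on the level-0 term made of $K$ and the unit ball.

If $\ell=h$, we stop and call $V$ a *leaf*. Otherwise, if $V$ has no live ball, we promote it and expand the result. In the remaining case we take two steps.

*Splitting.* Start with $V$ as the only piece. While some piece has two inequivalent live anchors, replace it by two pieces, appending their separator to one and its complement to the other. Both keep all the balls. Each live ball stays live in exactly one of the two pieces, and each piece gets at least one. Hence there are fewer than $\lambda^\ell$ splits. In the end $V$ is partitioned into at most $\lambda^\ell$ pure terms.

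*Subtracting.* Let $V'=A_1\cap\dots\cap A_e$ be one of these pieces, and let $\alpha$ be its class. Since $V'$ is pure, the table has an entry $G=G_{\ell,\alpha}=B_1\cap\dots\cap B_g$. Both terms contain $\alpha$, so
$$\text{the live anchors of }V'\text{ lie in }G,\text{ and those of }G\text{ lie in }V'. \tag{4}$$
Partition $V'\setminus G$ and $G\setminus V'$ according to the first literal that fails:
$$\mathbf 1_{V'}=\mathbf 1_G+\sum_{j\le g}\mathbf 1_{V'\cap B_1\cap\dots\cap B_{j-1}\cap\overline{B_j}}-\sum_{j\le e}\mathbf 1_{G\cap A_1\cap\dots\cap A_{j-1}\cap\overline{A_j}}. \tag{5}$$
The sets in the first sum are terms with the balls of $V'$. Those in the second sum are terms with the balls of $G$. By (4), none of them has a live ball. Each has at most $4\lambda^\ell\le\lambda^{\ell+1}$ literals. We output $G$, promote all the other terms, and expand them recursively, keeping track of signs.

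When the recursion ends, $\mathbf 1_K$ has been written as a signed sum of the output terms and the leaves. Thus $f$ is a signed sum of leaves. The balls of a leaf are empty, so it has no safe point. Consequently $f$ vanishes on $P$ outside the margins of the ranges that occur in leaves.

A call at level $\ell$ makes at most $\lambda^\ell\cdot4\lambda^\ell\le\lambda^{2\ell+1}$ further calls. There are therefore at most $\lambda^{\ell^2}$ calls at level $\ell$, and at most $2\lambda^{h^2}$ in all. At most $2\lambda^{h^2}\lambda^{h-1}<T$ terms are output, and the leaves contain at most $\lambda^{h^2}\lambda^h=T$ literals. The work consists of $T^{O(1)}$ probes, table lookups and evaluations of ranges. ∎

### 3.2 Points in the Margins

If no point lay in any margin, Lemma 9 would give the exact count. In general we sort the ranges into families by the size of their margins, and estimate the sum of $f$ from a sample.

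For a range $K$, define
$$F^-(K)=\{p\in P:-13\eta\le\Phi_K(p)\le0\},\qquad F^+(K)=\{p\in P:0<\Phi_K(p)\le13\eta\}.$$
A correct answer may omit points of $F^-(K)$ or include points of $F^+(K)$.

Let $\mathcal F$ consist of the following functions on $P$:

- the indicators of $P$, $Z(K)$ and $F^\pm(K)$, for all ranges $K$ of size $m$;
- all signed sums of at most $T$ indicators, each of an intersection of at most $T$ ranges of size $m$ or their complements.

These functions are bounded by $T$ in absolute value, and they include every $f$ that Lemma 9 can produce. Because the ranges are rounded, $\ln|\mathcal F|=O(T^2mh\log n)$.

For $0\le i\le\lceil\log_2n\rceil$, form $P_i$ by keeping each point of $P$ independently with probability $2^{-i}$. In particular $P_0=P$. Write $f(X)=\sum_{p\in X}f(p)$, and let $S_f$ be the number of points of $P$ at which $f\ne0$.

**Lemma 10** *There is a multiple $L=T^{O(1)}\log n$ of 10 such that, with high probability, for all $i$ and all $f\in\mathcal F$,*
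$$|2^if(P_i)-f(P)|\le\frac{S_f+2^iL}{100\,T}. \tag{6}$$

*Proof.* The difference is a sum of independent variables of mean zero, each bounded by $2^iT$, with total variance at most $2^iT^2S_f$. By Bernstein's inequality, except with probability $2e^{-H}$, its absolute value is at most
$$T\sqrt{2^{i+1}S_fH}+2^iTH\le\frac{S_f}{100\,T}+51\cdot2^iT^3H.$$
Take $H=\lceil\ln(n^{10}|\mathcal F|)\rceil$ and $L=5100\,T^4H$, and apply the union bound. ∎

Fix samples that satisfy (6). Let $\mathcal C_i$ be the family of ranges $K$ of size $m$ with $|Z(K)\cap P_i|\le L$. Applying (6) to the indicator of the margin gives
$$|Z(K)|\le2\cdot2^iL\qquad\text{for all }K\in\mathcal C_i. \tag{7}$$
For each $i$ we store the search structure of Section 2.3 for $Q=P_i$, and the table for $\mathcal C_i$. With every range $K'$ that occurs in this table we also store the list $Z(K')\cap P_i$. Summed over all $i$ and $m$, the storage is $n^{O(h)}$.

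A query $K$ is answered in three steps.

*Choosing the sample.* For $i=0,1,\dots$, run the search of Lemma 7 on $P_i$ with $\Psi=|\Phi_K|-4\eta$, and abort it as soon as it has listed $L+1$ points. Let $i$ be the first index at which it is not aborted. Such an index exists, since (6) applied to $\mathbf 1_P$ shows that the last sample has at most $1.01+L/100\le L$ points. We now know the set $Z(K)\cap P_i$, and we know that $K\in\mathcal C_i$. Put $t=2^iL$.

*Estimating.* Apply Lemma 9 with the table for $\mathcal C_i$, and compute the integer
$$E=\sum_j\sigma_j|P\cap G_j|+2^if(P_i).$$
To obtain $f(P_i)$ it suffices to evaluate $f$ on the union of at most $T$ known lists, each of length at most $L$.

By the definition of $f$, we have $E-|P\cap K|=2^if(P_i)-f(P)$. If $i=0$ this difference is zero, and we return $E$. In general (7) gives $S_f\le2Tt$, so by (6),
$$\big|E-|P\cap K|\big|\le0.03\,t. \tag{8}$$

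*Hiding the error.* If $i\ge1$, the aborted search on $P_{i-1}$ listed $L+1$ points with $|\Phi_K|\le13\eta$. More than $L/2$ of them lie in one of the sets $F^-(K)$ and $F^+(K)$. We determine which, and call that set $F$. Applying (6) to $\mathbf 1_F$ and $P_{i-1}$ yields
$$t/4\le|F|+(|F|+t/2)/100,$$
and hence $|F|\ge0.24\,t$.

If $F=F^+(K)$, we return $E+t/10$. By (8), this exceeds $|P\cap K|$ by an integer between $0.07\,t$ and $0.13\,t$. It is therefore the size of $P\cap K$ with some points of $F^+(K)$ added. If $F=F^-(K)$, we return $E-t/10$, which is likewise the size of $P\cap K$ with some points of $F^-(K)$ removed. In both cases the answer is correct.

The $O(\log n)$ searches take $(m/\varepsilon)^{O(h)}\tilde O(d^2+Ld)$ time. Since $m\ge2$, this is $T^{O(1)}\tilde O(d^2)$, and the same bound covers the rounding, the decomposition and the evaluation of $f$. This completes the proof of Theorem 1.

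### 3.3 Building the Structure

Everything except the tables of Section 3.1 can be built in $n^{O(h)}$ expected time. The random choices of Lemmas 3 and 10 succeed with high probability, simultaneously for all $m\le n$. The games of Lemma 6 have size $n^{O(h)}$. They need only be solved to within an additive $1/(32m)$, which multiplicative weights does in polynomial time [8]. The samples in that lemma are checked against $D$ and $Q'$, and redrawn if necessary.

The table for $\mathcal C=\mathcal C_i$ is built on demand. We maintain a subfamily $\mathcal C'\subseteq\mathcal C$, initially empty, and define classes, separators and purity with respect to $\mathcal C'$. Literals may still come from all of $\mathcal C$. Initially no entry $G_{\ell,\alpha}$ is present.

The proof of Lemma 9 needed only two facts about the entries: that the required one exists, and that (4) holds. We check both as we go, and make a *repair* when either fails.

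- If the entry is missing, we store the current piece $V'$ as $G_{\ell,\alpha}$. Its count and its margin lists are computed by scanning $P$.
- If (4) fails, then a literal of one of the two terms excludes a live anchor of the other. It contains the live anchors of its own term, so it cuts the class $\alpha$. We add its range to $\mathcal C'$, recompute the classes and separators, erase all entries, and restart the expansion.

A repair of the second kind increases the number of classes, so it happens fewer than $N$ times. Before, between and after such repairs there are at most $hN$ repairs of the first kind each time. Every repair costs $n^{O(h)}$ time; this includes the work lost in restarting, because $T\le n$. The total extra work over all tables is thus $n^{O(h)}$.

To eliminate this work for sizes up to $m_0$, run the counting algorithm on all $n^{O(m_0h)}$ rounded ranges of those sizes. Repeat until an entire pass causes no repair, which takes at most $n^{O(h)}$ passes. The algorithm is deterministic, so no later query of size at most $m_0$ causes a repair. This proves Theorem 2.

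We remark that randomization makes the dependence on $d$ linear. Let $M$ be a Johnson–Lindenstrauss map [11] into dimension $O(\varepsilon^{-2}\log n)$. For any given query of size $m\le n$, with high probability $M$ at most doubles the norms of the points and of the normals, and changes each $a_j\cdot p$ by at most $\varepsilon/2$. Use the structure for the points $Mp/2$, with normals $Ma_j/2$, offsets $b_j/4$ and tolerance $\varepsilon/8$. For $2\le m\le n$, the counting time becomes
$$\tilde O(md/\varepsilon^2)+m^{O(\varepsilon^{-4})}\,\mathrm{polylog}(n),$$
and each given query is answered correctly with high probability.

Finally, the lifting used in [6] carries over to formulas that involve Euclidean balls. The map $p\mapsto(p,\|p\|^2)/\sqrt2$ keeps $P$ in a unit ball, and turns a ball of center $z$ and radius $R$ into a halfspace. It multiplies the signed distance from $p$ to the boundary by
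$$\frac{\|p-z\|+R}{\sqrt{2+8\|z\|^2}}\ge\frac{\min(R,1)}5,$$
where we used $\|z\|\le\|p-z\|+1$. Hence Theorems 1 and 2 also hold for unions and intersections of halfspaces, balls and exteriors of balls, provided that the radii are bounded below by a positive constant.
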